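# Best possible constants in risk bounds for complex wavelet thresholding

Claude

*Autonomous unpublished manuscript*

**Summary.** When a real signal in Gaussian white noise is analysed with complex wavelets, each coefficient is bivariate normal and usually has correlated components. Barber and Nason threshold such a coefficient by its Mahalanobis length and give a three-case bound on the mean squared error. We replace their bound by a single inequality: the risk is at most the risk at zero plus a constant times the squared length of the mean. We find the least constant that serves for all thresholds, in closed form, for every dimension and every known positive definite covariance matrix. We also determine the least constant at each fixed threshold. These constants diverge as the covariance matrix becomes ill conditioned. For thresholding by Euclidean length one constant serves for all covariance matrices, and in two dimensions its least value is $1+5e^{-3}$. Finite sample oracle inequalities for curve estimation with known noise level follow.

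*Keywords:* Complex-valued wavelets; Hard thresholding; Non-central chi-squared distribution; Oracle inequality; Preliminary test estimator.

## 1 Introduction

Suppose that we wish to recover $\mathbf g=(g(1/n),\dots,g(n/n))^T$ from real observations

$$y_i=g(i/n)+e_i,\qquad i=1,\dots,n,\tag{1}$$

where the $e_i$ are independent $N(0,\sigma^2)$ variables and $\sigma^2$ is known. Wavelet shrinkage (Donoho and Johnstone, 1994) does so by discarding the small coefficients of $\mathbf y$ in a wavelet basis. Much of its theory rests on bounds for the risk of one thresholded coefficient.

Barber and Nason (2003) showed by simulation that complex wavelets work very well in this problem. Their complex multiwavelet style (CMWS) rule keeps a coefficient when its Mahalanobis length is large, and their Theorem 1 bounds the risk of that rule. They observed that the bound is weaker than its real-valued counterpart and gives no clear guidance on the choice of wavelet. We prove the multivariate form of the real-valued bound with its exact constant, which depends on the wavelet through one number at each resolution level.

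Section 2 describes the thresholding rules and reviews earlier bounds. Section 3 states our results for a single coefficient, and section 4 applies them to model (1). Section 5 discusses their scope. The main proofs are in the appendices.

## 2 Complex wavelets and thresholding

### 2.1 Noise structure

Let $W$ be the unitary matrix of a discrete wavelet transform, and put $\mathbf d^*=W\mathbf y$ and $\mathbf d=W\mathbf g$. We identify $\mathbb C$ with $\mathbb R^2$, so that $d_k^*\sim N_2(d_k,\Sigma_k)$. Define

$$\rho_k=\Big|\sum_{i=1}^nW_{ki}^2\Big|\in[0,1].\tag{2}$$

The eigenvalues of $\Sigma_k$ have sum $E|d_k^*-d_k|^2=\sigma^2$ and difference $|E(d_k^*-d_k)^2|=\sigma^2\rho_k$. They are therefore $\sigma^2(1\pm\rho_k)/2$. Circular noise has $\rho_k=0$ and a real wavelet has $\rho_k=1$.

### 2.2 Shrinkage rules

We allow any dimension $L\ge1$, which also covers the multiwavelet rule of Downie and Silverman (1998). Let $X\sim N_L(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $s_1\ge\dots\ge s_L$ and is positive definite unless we say otherwise. Put

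$$a=\operatorname{tr}\Sigma,\qquad \kappa=a/s_L,\qquad\theta=X^T\Sigma^{-1}X,\qquad\delta=\mu^T\Sigma^{-1}\mu .$$

Then $\kappa\ge L$, with equality only if $\Sigma$ is a multiple of the identity. A complex wavelet coefficient has $\kappa=2/(1-\rho_k)$.

For measurable $h:[0,\infty)\to[0,1]$ we call $h(\theta)X$ a *Mahalanobis rule* and $h(|X|^2)X$ a *modulus rule*. The risk of an estimator $\hat\mu$ is $R(\mu)=E|\hat\mu(X)-\mu|^2$. Hard thresholding at $t>0$ takes $h(x)=I(x>t)$, and $r_\Sigma(\mu,t)$ denotes the risk of $XI(\theta>t)$. The CMWS rule is this estimator with $L=2$ and $t=2\log n$.

We write $F_k(x;\delta)$ and $f_k(x;\delta)$ for the distribution function and density of the non-central variable $\chi^2_k(\delta)$, omitting $\delta$ in the central case.

### 2.3 Brief review of risk bounds

For $L=1$ and unit variance, the bounds of Donoho and Johnstone (1994) and Johnstone and Silverman (2004) control the risk of hard thresholding by $\mu^2$ and a term that is exponentially small in $t$. The most precise version known to us is in Johnstone (2019, chapter 8):

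$$r_1(\mu,t)\le r_1(0,t)+1.2\,\mu^2\qquad(\mu^2\le t).\tag{3}$$

For spherical noise there are risk bounds and oracle inequalities for block soft thresholding and for block rules of James–Stein type; see Cai (1999), Sardy (2000, 2012), Donoho *et al.* (2013) and Johnstone (2019). Olhede (2007) calculates the risk of a modulus-type rule for images. Kulkarni and Vidakovic (2026) threshold complex coefficients by their modulus, but state their oracle inequality for real orthogonal transforms.

The rule $XI(\theta>t)$ is also a preliminary test estimator, and its exact risk is classical (Judge and Bock, 1978):

$$r_\Sigma(\mu,t)=a\{1-F_{L+2}(t;\delta)\}+|\mu|^2\{2F_{L+2}(t;\delta)-F_{L+4}(t;\delta)\}.\tag{4}$$

We start from this formula. To our knowledge, the extremal constants of Theorems 1 and 2 below have not been determined before for $L\ge2$.

For $L=2$, Barber and Nason (2003) prove that $r_\Sigma(\mu,t)\le(1+a)|\mu|^2$ when $|\mu|\ge1$. For $|\mu|<1$ they state two further inequalities, with eight constants depending on $\Sigma$.

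One of these needs correction. At $\mu=0$, inequality (6) of their manuscript has order $t\exp(-\gamma t/2)$. Here $\gamma$ is $s_1/s_2$ or $s_1^{1/2}/s_2$, according to whether the scale parameter of their normal density is read as a standard deviation or a variance. If $a=1$ and $s_1>s_2$, both values exceed one, whereas (4) gives $r_\Sigma(0,t)=(1+t/2)e^{-t/2}$. That inequality therefore cannot hold with constants free of $t$. The cause is their equation (17), in which the smallest eigenvalue should be replaced by its reciprocal. We make no use of their bounds.

## 3 Risk bounds for a single coefficient

### 3.1 Mahalanobis rules

Define

$$G(x)=F_{L+2}(x)+(\kappa+2)f_{L+4}(x),\qquad t_0=(L+2)\frac{\kappa+4}{\kappa+2},\qquad t_1=(L+4)\frac{\kappa+8}{\kappa+4},$$

and let $C_L(\kappa)=G(t_0)$. The best constant at a fixed threshold is

$$c(\Sigma,t)=\sup_{\mu\ne0}\frac{r_\Sigma(\mu,t)-r_\Sigma(0,t)}{|\mu|^2}.$$

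Our first theorem is proved in Appendix B.

**Theorem 1** *Let $L\ge1$ and let $\Sigma$ be positive definite.*

*(a) Every Mahalanobis rule satisfies $R(\mu)\le R(0)+C_L(\kappa)|\mu|^2$ for all $\mu$. In particular, for all $\mu$ and all $t>0$,*

$$r_\Sigma(\mu,t)\le a\{1-F_{L+2}(t)\}+C_L(\kappa)|\mu|^2.\tag{5}$$

*Equality holds at $\mu=0$. For every $\Sigma$, inequality (5) fails at $t=t_0$ if $C_L(\kappa)$ is replaced by a smaller number.*

*(b) We have $c(\Sigma,t)=G(t)$ if and only if $t\le t_1$. For $t>t_1$, the function*

$$H(\delta)=\kappa\,\frac{F_{L+2}(t)-F_{L+2}(t;\delta)}{\delta}+F_{L+2}(t;\delta)+2f_{L+4}(t;\delta)\tag{6}$$

*has exactly one stationary point in $(0,\infty)$, and $c(\Sigma,t)$ is its value there.*

*(c) For fixed $L$, $c(\Sigma,t)/\max(1,\kappa/t)\to1$ as $t\to\infty$, uniformly in $\Sigma$.*

In the complex case $F_4(x)=1-(1+x/2)e^{-x/2}$ and $f_6(x)=x^2e^{-x/2}/16$, so (5) reads

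$$r_\Sigma(\mu,t)\le a\Big(1+\frac t2\Big)e^{-t/2}+\Big\{1+(\kappa+3)\exp\Big(-2-\frac4{\kappa+2}\Big)\Big\}|\mu|^2 .\tag{7}$$

This is the bivariate analogue of (3), and neither of its coefficients can be reduced.

For $L=1$ the constant is $2\Phi(\sqrt5)-1+3\sqrt5\,\phi(\sqrt5)=1.1943\ldots$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Thus (3) was already nearly sharp. For $L\ge2$ the constant grows linearly in $\kappa$. A very short mean along the minor axis can trigger retention, and the estimate then carries the noise from every axis.

### 3.2 Modulus rules

The dependence on $\kappa$ disappears if we threshold the modulus. The thresholding statistic is then a weighted sum of non-central chi-squared variables, and (4) no longer applies. Appendix C proves that the spherical case is the worst one.

**Theorem 2** *Let $L\ge1$, let $\Sigma$ be positive semi-definite and let $h:[0,\infty)\to[0,1]$ be non-decreasing. For all $\mu$, the modulus rule $h(|X|^2)X$ satisfies*

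$$R(\mu)\le R(0)+C_L|\mu|^2,\qquad C_L:=C_L(L)=\tfrac12E\big(L+4-\chi^2_{L+2}\big)_+ .\tag{8}$$

*The same holds if $X-\mu$ follows any fixed mixture of centred normal distributions with finite second moments. The constant cannot be reduced for hard thresholding at $t=L+4$ with $\Sigma=I_L$. In particular, $C_2=1+5e^{-3}=1.2489\ldots$.*

The theorem covers hard, soft, firm and positive-part James–Stein shrinkage. Since $\Sigma$ is arbitrary, it applies to wavelet coefficients of correlated or heteroscedastic Gaussian data. By conditioning on the scales, it also applies when the errors in (1) are independent scale mixtures of normals with finite variance, such as Laplace errors.

The ball is the only ellipsoid with this property. If we threshold $X^TAX$ for a positive definite $A$ that is not a multiple of the identity, then Theorem 1 with $\Sigma=A^{-1}$ forces a constant of at least $C_L(\kappa)>C_L$.

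### 3.3 Comparison with the ideal risk

For large means we use the following elementary bound.

**Proposition 1** *Let $\Sigma$ be positive semi-definite and let $K$ be a measurable subset of $\{x:|x|\le\lambda\}$. Then $XI(X\notin K)$ has risk $R(\mu)\le a+\min(|\mu|^2,\lambda^2)$.*

*Proof: See Appendix D.1.*

Hence $r_\Sigma(\mu,t)\le a+\min(|\mu|^2,s_1t)$. This implies Barber and Nason's inequality for $|\mu|\ge1$, and it is bounded in $\mu$.

An oracle that chooses between $0$ and $X$ has risk $\min(|\mu|^2,a)$. We measure an estimator against it by

$$\Lambda(\hat\mu)=\sup_{\mu\ne0}\frac{R(\mu)-R(0)}{\min(|\mu|^2,a)}.$$

Write $\Lambda_{\rm Mah}$ and $\Lambda_{\rm mod}$ for the values of $\Lambda$ at $XI(\theta>t)$ and $XI(|X|^2>s_1t)$. Theorem 2 and Proposition 1 give

$$\Lambda_{\rm Mah}\le\max\{c(\Sigma,t),\,1+s_1t/a\},\qquad\Lambda_{\rm mod}\le\max\{C_L,\,1+s_1t/a\}.\tag{9}$$

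Since $|X|^2>s_1t$ implies $\theta>t$, both rules satisfy

$$R(0)\le a\{1-F_{L+2}(t)\}.\tag{10}$$

For the modulus rule, (9) and (10) extend by continuity to singular $\Sigma\neq0$. Let $\Lambda_*$ be the infimum of $\Lambda(\hat\mu)$ over all estimators that satisfy (10).

**Theorem 3** *Fix $L$ and let $t\to\infty$. Uniformly over positive definite $\Sigma$,*

$$\Lambda_*\sim\Lambda_{\rm mod}\sim\frac{s_1t}{a},\qquad\Lambda_{\rm Mah}\sim\max\Big(\frac{s_1t}{a},\frac\kappa t\Big).$$

*Proof: See Appendix D.2.*

For a complex wavelet coefficient with $\rho<1$ and $t=2\log n$, this says that

$$\Lambda_*\sim(1+\rho)\log n,\qquad\frac{\Lambda_{\rm Mah}}{\Lambda_*}\sim\max\Big\{1,\frac1{(1-\rho^2)\log^2n}\Big\}.$$

By this criterion the modulus rule is asymptotically optimal however $\rho$ varies with $n$. The CMWS rule is asymptotically optimal exactly when $\liminf(1-\rho^2)\log^2n\ge1$, which includes every fixed $\rho<1$.

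## 4 Consequences for curve estimation

Suppose that the coefficients with indices in a set $\mathcal T$ are thresholded and the other $n_0$ are kept. Let $\hat{\mathbf g}$ be the real part of the inverse transform.

**Corollary 1** *In model (1) let $n\ge2$ and let $W$ be any unitary matrix. Then, for every $\mathbf g$,*

$$E\|\hat{\mathbf g}-\mathbf g\|^2\le(n_0+1+\log n)\sigma^2+\sum_{k\in\mathcal T}\Lambda_k\min(|d_k|^2,\sigma^2)\tag{11}$$

*in each of the following cases.*

*(a) We keep $d_k^*$ when $|d_k^*|^2>(1+\rho_k)\sigma^2\log n$, and $\Lambda_k=1+(1+\rho_k)\log n$.*

*(b) Every $\rho_k$ with $k\in\mathcal T$ is less than one, we use CMWS hard thresholding, and $\Lambda_k=\max\{1+(1+\rho_k)\log n,\ c(\Sigma_k,2\log n)\}$.*

*Proof.* The transform is unitary, and taking real parts cannot increase the distance to $\mathbf g$. So the total risk is at most the sum of the coefficient risks. With $t=2\log n$, the right side of (10) is $\sigma^2(1+\log n)/n$. Now apply (9), noting that $C_2<1+\log2$. ∎

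The factor in (a) falls from the familiar $1+2\log n$ for real wavelets to $1+\log n$ for circular coefficients.

Its leading term is attained by real signals. Take a periodic transform with a fixed finite filter and fixed $n_0$, and let $\rho$ be the value of (2) at the finest level. A signal proportional to $(-1)^i$ has $n/2$ equal coefficients at that level and no others. Scale it so that their squared modulus is $(1-\eta)(1+\rho)\sigma^2\log n$, where $0<\eta<1$. Each is kept with a probability bounded by a negative power of $n$, so $E\|\hat{\mathbf g}\|^2=o(n)$. The risk is then asymptotic to $\|\mathbf g\|^2$, and the ratio of the two sides of (11) tends to $1-\eta$.

Table 1 compares the constants of Theorems 1 and 2.

| $\rho$ | 0 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\kappa$ | 2 | 4 | 10 | 20 | 200 |
| Mahalanobis rule, exact constant | 1.25 | 1.49 | 2.26 | 3.60 | 27.93 |
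| Modulus rule, upper bound | 1.25 | 1.25 | 1.25 | 1.25 | 1.25 |

Table 1: *Coefficients of $|\mu|^2$ in (7) and (8) for a complex wavelet coefficient. Each entry is valid for all thresholds.*

Large values of $\rho$ occur in practice. The wavelet of Lawton (1993) has a symmetric low-pass filter of length six, whose first three entries are $\sqrt2/64$ times $-3-i\sqrt{15}$, $5-i\sqrt{15}$ and $30+2i\sqrt{15}$. At the finest level this gives $\rho=|211+29i\sqrt{15}|/256\approx0.934$, so $\kappa\approx30$ and $C_2(\kappa)\approx5.0$. Theorem 1(c) shows that a high threshold removes much of this inflation.

## 5 Conclusions and discussion

The univariate bound (3) extends to Mahalanobis thresholding in every dimension, and we have found its best constant for each covariance matrix. Correcting for covariance has a price, governed by $\kappa$, which thresholding the modulus avoids.

The constant in Theorem 2 is sharp over the class of covariance matrices, and it may be reducible for a particular non-spherical one. We do not know whether that theorem needs $h$ to be monotone. Theorem 3 concerns estimators of one coefficient, so rules that pool neighbouring coefficients lie outside it. We have not treated an estimated noise level.

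Finally, the ideal risk in (11) itself depends on the wavelet. Our bounds describe the cost of thresholding in a given basis. A full explanation of the simulations of Barber and Nason (2003) would also have to compare how sparsely different bases represent the test signals.

## A Risk identities

### A.1 Chi-squared identities

The identities in this subsection are standard; see Judge and Bock (1978). Let $\pi_j=e^{-\delta/2}(\delta/2)^j/j!$, with $\pi_{-1}=0$. Then

$$F_k(x;\delta)=\sum_j\pi_jF_{k+2j}(x),\qquad j\pi_j=\frac\delta2\pi_{j-1},\qquad\frac{d\pi_j}{d\delta}=\frac{\pi_{j-1}-\pi_j}2 .$$

We also have

$$xf_k(x)=kf_{k+2}(x),\qquad F_k(x;\delta)-F_{k+2}(x;\delta)=2f_{k+2}(x;\delta)=-2\frac{\partial}{\partial\delta}F_k(x;\delta).\tag{12}$$

If $Y\sim N(\nu,1)$ and $b$ is bounded and measurable, then

$$E\,Yb(Y^2)=\nu Eb\{\chi_3^2(\nu^2)\},\qquad E\,Y^2b(Y^2)=Eb\{\chi_3^2(\nu^2)\}+\nu^2Eb\{\chi_5^2(\nu^2)\}.\tag{13}$$

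The first formula follows by differentiating $Eb(Y^2)$ in $\nu$, once as a normal integral and once as a Poisson mixture. The second follows by applying the first part of (12) to each term of the mixture.

### A.2 Risk of a shrinkage rule

Rotate the axes so that $\Sigma$ is diagonal. Then $X_j=s_j^{1/2}Y_j$, where the $Y_j\sim N(\nu_j,1)$ are independent and $\nu_j=\mu_j/s_j^{1/2}$. Both thresholding statistics have the form $T=\sum_jw_jY_j^2$, with $w_j=1$ for $\theta$ and $w_j=s_j$ for $|X|^2$.

For a list $\alpha$ of indices, form $T^{(\alpha)}$ by adding to $T$ an independent copy of $w_j\chi_2^2$ for each occurrence of $j$ in $\alpha$. Let $F^{(\alpha)}$ and $f^{(\alpha)}$ be its distribution function and density. The order of the list is immaterial. Applying (13) to each $Y_j$ with the other coordinates fixed shows that $h(T)X$ has risk

$$R(\mu)=\sum_j\Big[s_jEh^2(T^{(j)})+\mu_j^2\big\{1-2Eh(T^{(j)})+Eh^2(T^{(jj)})\big\}\Big].\tag{14}$$

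In particular, $XI(T>t)$ has risk

$$r(\mu,t)=\sum_j\Big[s_j\{1-F^{(j)}(t)\}+\mu_j^2\{2F^{(j)}(t)-F^{(jj)}(t)\}\Big],\tag{15}$$

which is (4) when $T=\theta$.

### A.3 Reduction to hard thresholding

**Lemma 1** *Fix $\mu\ne0$ and let $\Delta(t)=r(\mu,t)-r(0,t)$. If $h$ is non-decreasing, or if $T=\theta$, then $R(\mu)-R(0)\le\sup_{t>0}\Delta(t)$.*

**Proof.** By (15), $\Delta(0+)=0$ and $\Delta'$ is a linear combination of probability densities. Since $h\ge h^2$, comparison of (14) with (15) gives

$$R(\mu)-R(0)\le\int_0^\infty\{1-h^2(x)\}\Delta'(x)\,dx.\tag{16}$$

Suppose that $h$ is non-decreasing. For $0<u<1$, the set $\{x:1-h^2(x)>u\}$ is empty or is an interval starting at zero. The integral of $\Delta'$ over it is therefore at most $\sup\Delta$. Integrating over $u$ proves the claim.

Now let $T=\theta$. By (12), $\Psi(x)=f_{L+2}(x;\delta)/f_{L+2}(x)$ is a power series with positive coefficients. The identity $j\pi_j=(\delta/2)\pi_{j-1}$ gives $f_{L+4}(x;\delta)=(2/\delta)f_{L+2}(x)\,x\Psi'(x)$. Differentiating (4) in the threshold, we find that

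$$\frac{\Delta'(x)}{f_{L+2}(x;\delta)}=a\Big\{\frac1{\Psi(x)}-1\Big\}+2|\mu|^2\Big\{1-\frac{x\Psi'(x)}{\delta\Psi(x)}\Big\}.$$

The function $\Psi$ is increasing. So is $x\Psi'/\Psi$, because $\log\Psi(e^y)$ is convex. Hence $\{\Delta'>0\}$ is an interval starting at zero, and the right side of (16) is at most $\int(\Delta')_+\le\sup\Delta$. ∎

## B Proof of Theorem 1

### B.1 Reduction to one variable

Fix $t$ and abbreviate $F(\delta)=F_{L+2}(t;\delta)$ and $f(\delta)=f_{L+4}(t;\delta)$, so that $F'=-f$. By (4) and (12),

$$\frac{r_\Sigma(\mu,t)-r_\Sigma(0,t)}{|\mu|^2}=\frac a{|\mu|^2}\{F(0)-F(\delta)\}+F(\delta)+2f(\delta).$$

Now $a/|\mu|^2\le\kappa/\delta$, with equality when $\mu$ is an eigenvector for $s_L$. Therefore

$$c(\Sigma,t)=\sup_{\delta>0}H(\delta),\qquad H(\delta)=\frac\kappa\delta\int_0^\delta f(u)\,du+F(\delta)+2f(\delta),\qquad H(0+)=G(t).\tag{17}$$

### B.2 Proof of part (a)

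By (12),

$$G'(x)=\frac12\Big(\kappa+4-\frac{\kappa+2}{L+2}\,x\Big)f_{L+2}(x).$$

Thus $G$ has its maximum at $t_0$, and

$$C_L(\kappa)=\max_xG(x)=\frac12E\Big(\kappa+4-\frac{\kappa+2}{L+2}\chi^2_{L+2}\Big)_+.\tag{18}$$

This maximum exceeds $G(\infty)=1$. It is strictly increasing in $\kappa$ because $G(x)$ is.

We may write $\chi_k^2(u)=\chi_k^2+V_u$, where $V_u\ge0$ is independent of $\chi_k^2$ and its law does not depend on $k$. Setting $G=0$ on the negative axis, we obtain

$$G_u:=F(u)+(\kappa+2)f(u)=E\,G(t-V_u)\le C_L(\kappa).$$

Since $F(\delta)\le F(u)$ for $u\le\delta$, it follows from (17) that

$$H(\delta)\le\frac\kappa{\kappa+2}\cdot\frac1\delta\int_0^\delta G_u\,du+\frac2{\kappa+2}\,G_\delta\le C_L(\kappa).$$

This proves (5), and Lemma 1 extends it to every Mahalanobis rule. At $t=t_0$ we have $H(0+)=C_L(\kappa)$, so the constant cannot be reduced.

### B.3 Proof of part (b)

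We need a fact about log-concave sequences.

**Lemma 2** *Let $p_0,p_1,\dots$ be positive, with $p_j/p_{j+1}$ increasing in $j$, and let $\bar p_j=(p_0+\dots+p_j)/(j+1)$. Then $x_j=(1-\bar p_j/p_{j+1})/(j+2)$ is non-increasing.*

**Proof.** See section B.5.

Take $p_j=f_{L+4+2j}(t)$, for which $p_j/p_{j+1}=(L+4+2j)/t$. By (12),

$$F(0)-F(\delta)=2\sum_{j\ge1}\pi_j\,j\,\bar p_{j-1}=\delta\sum_{j\ge0}\pi_j\bar p_j .$$

Hence $H(\delta)=\sum_j\pi_j\beta_j$, where $\beta_j=\kappa\bar p_j+F_{L+2+2j}(t)+2p_j$ is a bounded sequence. Its differences are

$$\beta_{j+1}-\beta_j=\kappa\,\frac{p_{j+1}-\bar p_j}{j+2}+2p_{j+1}-4p_j=p_{j+1}D_j,\qquad D_j=\kappa x_j+2-\frac{4(L+4+2j)}t .$$

Consequently

$$H'(\delta)=\frac12\sum_{j\ge0}\pi_jp_{j+1}D_j.\tag{19}$$

By Lemma 2, $D_j$ decreases strictly to $-\infty$. Also $2D_0=\kappa+4-(\kappa+8)(L+4)/t$, so $D_0\le0$ exactly when $t\le t_1$.

If $t\le t_1$, then $H'<0$ on $(0,\infty)$, and (17) gives $c(\Sigma,t)=G(t)$.

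If $t>t_1$, we use the usual variation diminishing argument (Karlin, 1968). Let $l\ge1$ be the first index with $D_l\le0$. In the series for $e^{\delta/2}\delta^{-l}H'(\delta)$ obtained from (19), negative powers of $\delta$ have positive coefficients and positive powers have negative coefficients. The sum therefore decreases strictly from $+\infty$ to $-\infty$. So $H$ has exactly one stationary point. It is the maximum, and the value there exceeds $H(0+)=G(t)$.

### B.4 Proof of part (c)

Fix $0<\eta<1$ and let $M=\max(1,\kappa/t)$. The functions $F$ and $f$ do not involve $\Sigma$, so all the error terms below are uniform in $\Sigma$.

For $u\le(1-\eta)t$, (12) and the triangle inequality give

$$2f(u)\le1-F_{L+4}(t;u)\le P\big\{\chi^2_{L+4}>(1-\sqrt{1-\eta})^2t\big\}=o(1/t).$$

Thus, for $\delta\le(1-\eta)t$, we have $H(\delta)\le1+(\kappa+2)\,o(1/t)\le M\{1+o(1)\}$.

Next, $\sup_\delta f(\delta)\le\sup_jp_j\to0$. This is because $f_k(t)\to0$ for each $k$, while $\sup_xf_k(x)\to0$ as $k\to\infty$ by Stirling's formula. So, for $\delta>(1-\eta)t$, (6) gives

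$$H(\delta)\le\frac\kappa{(1-\eta)t}\{1-F(\delta)\}+F(\delta)+o(1)\le\frac M{1-\eta}+o(1).$$

For the lower bound, note that $F(0)\to1$ and $F\{(1+\eta)t\}\to0$. Hence $H(0+)\ge1-o(1)$ and

$$H\{(1+\eta)t\}\ge\frac{\kappa}{(1+\eta)t}\{1-o(1)\}.$$

Letting $\eta\downarrow0$ completes the proof.

### B.5 Proof of Lemma 2

Put $m=j+1$, $u=p_{j+1}/p_{j+2}$ and $S=(p_0+\dots+p_j)/p_{j+1}$. All earlier ratios are at most $u$, so $0\le S\le u+\dots+u^m$. We have

$$x_j=\frac{m-S}{m(m+1)},\qquad x_{j+1}=\frac{m+1-u(1+S)}{(m+1)(m+2)}.$$

Thus $x_{j+1}\le x_j$ is equivalent to $(m+2)S\le m+mu(1+S)$. This inequality is linear in $S$ and holds at $S=0$. At $S=u+\dots+u^m$ it becomes

$$2(u+\dots+u^m)\le m(1+u^{m+1}),$$

which follows on summing $(1-u^i)(1-u^{m+1-i})\ge0$ over $i=1,\dots,m$. ∎

## C Proof of Theorem 2

We differentiate the risk with respect to each $\mu_i^2$. Differentiation in the non-centrality parameter is familiar for block soft thresholding in spherical noise (Donoho *et al.*, 2013; Johnstone, 2019). The further step here is to bound the derivative by a Gaussian integral in $L+2$ dimensions in which $\Sigma$ affects only the region of integration.

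### C.1 Derivative of the risk

Suppose first that $\Sigma$ is positive definite. Use the notation of section A.2 with $w_j=s_j$, put $v_j=\mu_j^2$, and evaluate every $F^{(\alpha)}$ and $f^{(\alpha)}$ at $t$. For any list $\alpha$,

$$F^{(\alpha)}-F^{(\alpha i)}=2s_if^{(\alpha i)},\qquad\frac{\partial F^{(\alpha)}}{\partial v_i}=\frac{F^{(\alpha i)}-F^{(\alpha)}}{2s_i}=-f^{(\alpha i)}.\tag{20}$$

The first identity holds because $s_i\chi_2^2$ is exponential with mean $2s_i$. The second follows by differentiating the Poisson weights of $Y_i^2$, whose non-centrality is $v_i/s_i$. Applying (20) to (15) gives

$$\frac{\partial r}{\partial v_i}=F^{(i)}+2s_if^{(ii)}+\sum_{j=1}^L\Big\{s_jf^{(ij)}-v_j\big(2f^{(ij)}-f^{(ijj)}\big)\Big\}.\tag{21}$$

### C.2 Bounding the derivative

Let $Z$ be standard normal in $\mathbb R^{L+2}$, put $Y_j=\nu_j+Z_j$ for $j\le L$, and define the event

$$B=\Big\{\sum_{j=1}^Ls_jY_j^2+s_i\big(Z_{L+1}^2+Z_{L+2}^2\big)\le t\Big\}.$$

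Then $P(B)=F^{(i)}$. For $j\le L$, expand $Z_j^2=Y_j^2-2\nu_jY_j+\nu_j^2$ and use (13) to obtain

$$E\{Z_j^2I(B)\}=F^{(ij)}+\nu_j^2\big(F^{(ijj)}-2F^{(ij)}+F^{(i)}\big).$$

By (20),

$$\tfrac12E\{(1-Z_j^2)I(B)\}=s_jf^{(ij)}-v_j\big(f^{(ij)}-f^{(ijj)}\big).$$

The last two coordinates have weight $s_i$ and mean zero, so for each of them the corresponding expectation is $s_if^{(ii)}$. Adding these $L+2$ identities to $P(B)=F^{(i)}$ and comparing with (21), we find that

$$\frac{\partial r}{\partial v_i}=\frac12E\big\{(L+4-|Z|^2)I(B)\big\}-\sum_{j=1}^Lv_jf^{(ij)}.\tag{22}$$

The sum in (22) is non-negative. Whatever the event $B$, the first term is at most $\frac12E(L+4-\chi^2_{L+2})_+$, which equals $C_L(L)$ by (18). So $\partial r/\partial v_i\le C_L$ for every $i$. Integrating along the segment from $0$ to $(v_1,\dots,v_L)$ gives $r(\mu,t)-r(0,t)\le C_L|\mu|^2$ for every $t$. Lemma 1 then yields (8) for every non-decreasing $h$.

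### C.3 Remaining cases

If $\Sigma$ is singular but non-zero, then $|X|^2$ has no atoms. The monotone function $h$ is therefore almost surely continuous at $|X|^2$. Add independent $N_L(0,\varepsilon I_L)$ noise to $X$, apply (8), and let $\varepsilon\downarrow0$ using dominated convergence. If $\Sigma=0$, then $R(\mu)\le|\mu|^2\le C_L|\mu|^2$.

For a mixture of centred normal distributions, average (8) over the covariance matrix.

Finally, when $\Sigma=I_L$ the modulus and Mahalanobis rules coincide and $t_0=L+4$. Sharpness follows from Theorem 1(a). ∎

## D Proofs of Proposition 1 and Theorem 3

### D.1 Proof of Proposition 1

We have

$$R(\mu)-a=E\big[\{|\mu|^2-|X-\mu|^2\}I(X\in K)\big]\le|\mu|^2 .$$

It remains to show that $R(\mu)-a\le\lambda^2$ when $|\mu|>\lambda$.

Let $U=\mu^TX/|\mu|$, which is normal with mean $|\mu|$. The expression in braces equals $2|\mu|U-|X|^2$, and $U\le\lambda$ when $X\in K$. Hence

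$$R(\mu)-a\le2|\mu|\lambda\,P(0\le U\le\lambda).$$

If $U$ is degenerate, this probability is zero. Otherwise the density of $U$ is increasing on $[0,|\mu|]$ and has mass at most $1/2$ there. The probability is then at most $\lambda/(2|\mu|)$, as required. ∎

### D.2 Proof of Theorem 3

The lower bound on $\Lambda_*$ is a two-point argument of the kind used by Bickel (1983) and Brown and Low (1996). Let $\hat\mu$ satisfy (10) and put $B=\{|\hat\mu(X)|^2>a\}$. Markov's inequality gives

$$P_0(B)\le1-F_{L+2}(t)=O(t^{L/2}e^{-t/2}).$$

Fix $0<\eta<1$, and take $\mu$ to be an eigenvector for $s_1$ with $|\mu|^2=(1-\eta)s_1t$. Then $\delta=(1-\eta)t$. Under $P_\mu$ the log likelihood ratio against $P_0$ is $N(\delta/2,\delta)$, so

$$P_\mu(B)\le\exp(\delta/2+t^{3/4})P_0(B)+1-\Phi(t^{1/4})\to0,$$

uniformly in $\Sigma$ and $\hat\mu$. Since $a\le Ls_1$, for large $t$ we have

$$R(\mu)\ge(|\mu|-a^{1/2})^2\{1-P_\mu(B)\}=\{1-\eta-o(1)\}s_1t .$$

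Also $R(0)\le a$ and $s_1t/a\ge t/L\to\infty$. Letting $\eta\downarrow0$ shows that $\Lambda_*\ge\{1-o(1)\}s_1t/a$.

By definition, $\Lambda_{\rm mod}\ge\Lambda_*$ and $\Lambda_{\rm Mah}\ge\max\{\Lambda_*,c(\Sigma,t)\}$. These inequalities, together with (9) and Theorem 1(c), prove the theorem. ∎
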